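# How Much Do Label Distributions Help Classification? Minimax Rates under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

*Label distribution learning* (LDL) trains on the whole vector of class probabilities of each instance, although it is often used only to predict the most probable label. We determine how much it gains over training on that top label alone. We assume a fixed number of labels, an instance density bounded above and below on $[0,1]^d$, and a $\beta$-Hölder label distribution function with $\beta\ge1$. Without a margin condition, the minimax excess error has order $n^{-\beta/d}$ from label distributions and, up to logarithms, $n^{-\min\{\beta,d+1\}/d}$ from top labels. Label distributions therefore improve the exponent if and only if $\beta>d+1$. For three or more labels we also find the top-label exponent under every margin exponent $\alpha\in[0,1]$, where the threshold becomes $\min\{1/\alpha,\,1+d\frac{1-\alpha}{1+\alpha}\}$. No regularity of the decision boundary is assumed. The main tool is a sampling inequality for smooth functions of which only the sign is known at the sample points.

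## Introduction

In single-label learning each training instance carries one label. In LDL (Geng 2016) it carries a probability vector over all labels. This annotation is more expensive, yet in many applications the final prediction is only the label with the largest estimated probability.

Wang and Geng (2019) analyzed this practice. They bounded the excess classification error by the absolute loss of the learned distribution, and concluded that LDL dominates classification. For Lipschitz label distributions they obtained the rate $(k/n)^{1/(d+1)}$ for the nearest neighbor rule AA-kNN. This bound is best at $k=1$. But then the classifier copies the *top label* of the nearest instance and ignores the rest of its distribution. It is natural to ask how far such guarantees can be improved, and at what point an improvement must use the distributions.

We answer this for $\beta$-Hölder label distributions, $\beta\ge1$, and instance densities bounded above and below on $[0,1]^d$. For a margin exponent $\alpha\in[0,1]$, let $\gamma=\min\{\gamma_1,\gamma_2,\gamma_3\}$, where

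$$\gamma_1=\frac{\beta(1+\alpha)}{d+(\alpha\beta-1)_+},\qquad \gamma_2=\frac{2\beta}{\beta+d-1},\qquad \gamma_3=\frac{d+1}{d}.$$

Our contributions are the following.

1) We prove lower bounds. If $\alpha\beta\le1$, no LDL algorithm classifies at a rate better than $n^{-\beta(1+\alpha)/d}$. With at least three labels, no algorithm that sees only top labels does better than $n^{-\gamma}$.
2) Without a margin condition, we give one top-label rule that matches the best LDL algorithm, up to logarithms, for all $\beta\le d+1$ at once. This includes rates faster than $1/n$. The limit $d+1$ is sharp for every number of labels.
3) We show that top labels attain $n^{-\gamma+o(1)}$ for every $\alpha\in[0,1]$. With at least three labels, this identifies exactly when label distributions improve the exponent.

After discussing related work and fixing notation, we present the lower bounds. We then prove the sampling inequality and use it to compare the two kinds of annotation. Technical proofs are in the appendices.

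## Related Work

Learning from exact label distributions is noiseless regression. Its rate $n^{-\beta/d}$ under random design is studied by Kohler and Krzyżak (2013), Bauer et al. (2017), and Krieg and Sonnleitner (2024). Theorem 5 combines this theory with the margin arguments of Audibert and Tsybakov (2007), and serves as our benchmark. Menon et al. (2021) and Zhao and Zhu (2024) compare class probabilities with labels *sampled* from them. Top labels have no sampling noise, so our comparison is different.

Noiseless classification is well understood when the decision boundary is the graph of a regular function (Korostelev and Tsybakov 1993; García and Petersen 2025). Our example for $\gamma_2$ is the classical one from that setting. Smooth class probabilities, however, can produce singular boundaries and arbitrarily many components, to which those upper bounds do not apply.

The closest upper bounds concern learning from optimal demonstrations, where the top label is the demonstrated action. Joshi et al. (2025) treat finite reward classes, Fatemi et al. (2026) treat finite-dimensional ones, and Dewasurendra (2026) bounds cumulative regret through metric entropy. For $\alpha=0$ and $\beta\le d$, entropy bounds already point to the exponent $\beta/d$, and we claim no novelty for it in that range. Averaging a cumulative regret bound cannot give a rate faster than $1/n$, however, and the threshold $d+1$ lies beyond this barrier. We know of no earlier work that finds this threshold or the exponent $\gamma$.

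Our proofs use the smooth selection theorem of Fefferman, Israel, and Luli (2016). They also follow Yomdin's method of combining Taylor approximation with covering bounds for tame sets (Yomdin and Comte 2004).

## Preliminary

Let $\mathcal X=[0,1]^d$, and let the labels be $1,\dots,m$ with $m\ge2$. The instances $X,X_1,\dots,X_n$, $n\ge2$, are independent with a common density on $\mathcal X$ that lies between two positive constants. We write $|E|$ for volume and $B(x,w)$ for the sup-norm ball. $N(E,\rho)$ is the least number of cubes of side $\rho$ covering $E$. Constants $c,C$ may depend on all fixed parameters, including $m$, but never on $n$.

For $f$ on $\mathbb R^d$ and $s\ge1$, put $k=\lceil s\rceil-1$. The norm $\|f\|_s$ is the maximum, over the components of $f$, of the sup norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. For an integer $p\ge s$ and $0<\rho\le1$, convolution with a kernel having vanishing moments gives $f^\rho$ with

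$$\|f-f^\rho\|_\infty\le C\rho^s\|f\|_s,\qquad \|f^\rho\|_p\le C\rho^{s-p}\|f\|_s.\tag{1}$$

For a score $f:\mathbb R^d\to\mathbb R^m$, the *regret* of label $y$ is $\ell_f(x,y)=\max_jf_j(x)-f_y(x)$. Let $\Delta_f(x)$ be the difference between the two largest entries of $f(x)$. The class $\mathcal F_{\beta,\alpha}$ consists of the functions $\eta$ that are probability vectors on $\mathcal X$ and satisfy

$$\|\eta\|_\beta\le L,\qquad \mathbb P(\Delta_\eta(X)\le u)\le L'u^\alpha\quad\text{for all }u>0.$$

Throughout, $\beta\ge1$, $0\le\alpha\le1$, $L\ge1$, and $L'$ is a sufficiently large constant. For $\alpha=0$ the margin condition is void.

The error probability of a classifier $h$ exceeds that of the Bayes classifier by $\mathcal E(h)=\mathbb E_X\ell_\eta(X,h(X))$. Let $R_n^{\rm LDL}$ be the minimax expected excess error over $\mathcal F_{\beta,\alpha}$ when the learner sees $(X_i,\eta(X_i))$. Let $R_n^{\rm top}$ be the same quantity when it sees $(X_i,Y_i)$, where $Y_i$ is the first maximizer of $\eta(X_i)$.

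Fix $s$ and $q$. The sample is a *$v$-net* if it meets every set of volume greater than $v$ of the form $\{x\in Q:P_1(x)>0,\dots,P_q(x)>0\}$. Here $Q\subset\mathcal X$ is a box and the $P_l$ are polynomials of degree less than $s$. These sets have finite VC dimension, which gives the first lemma.

**Lemma 1.** (Blumer et al. 1989) *With probability at least $1-n^{-2}$, the sample is a $v$-net for $v=C\log n/n$.*

**Lemma 2.** (Fefferman, Israel, and Luli 2016, Theorem 3(B)) *For positive integers $p,d,D$ there are $k,C$ with the following property. Let $K(x)\subset\mathbb R^D$ be closed and convex for each $x\in\mathbb R^d$. Suppose that for any $k$ points, some $f$ with $\|f\|_p\le1$ has $f(x)\in K(x)$ at those points. Then some $g$ with $\|g\|_p\le C$ has $g(x)\in K(x)$ everywhere.*

A family of sets is *tame* if its members are fibers of one set definable in $\mathbb R_{\rm an,exp}$. This structure contains all semialgebraic sets and is o-minimal (van den Dries, Macintyre, and Marker 1994). We use the following facts, the first three from (van den Dries 1998).

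- Tame families are closed under first-order definitions, and their members have boundedly many connected components.
- Definable surjections have definable sections, uniformly in the parameters.
- Definable maps do not raise dimension, and a definable subset of $\mathbb R^i$ of dimension less than $i$ is null.
- In a semialgebraic family of bounded sets, volume is a definable function of the parameters (Comte, Lion, and Rolin 2000).

Let $\pi_J$ be the projection onto the coordinates in $J$. The next lemma is a version of bounds due to Davenport (1951) and Vitushkin (see Yomdin and Comte 2004). A proof is in the appendices.

**Lemma 3.** *The bounded members of a tame family satisfy $N(E,w)\le C\sum_J|\pi_JE|\,w^{-|J|}$, where the term $J=\emptyset$ equals 1 and $C$ depends only on the family.*

## Lower Bounds for the Two Annotations

All lower bounds use the following form of Assouad's argument.

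**Lemma 4.** *Let $f^\sigma$, $\sigma\in\{0,1\}^Z$, be scores with bounded $\beta$-Hölder norms on $[-1,2]^d$ and $|\{x\in\mathcal X:\Delta_{f^\sigma}\le u\}|\le Cu^\alpha$. Suppose there are sets $U_z\subset\mathcal X$ of probability at most $1/(2n)$ and disjoint sets $V_z\subset\mathcal X$ such that, whenever $\sigma,\sigma'$ differ only at $z$,*

- *the annotations under $f^\sigma$ and $f^{\sigma'}$ agree outside $U_z$;*
- *at each point of $V_z$, every label has regret at least $t/2$ under one of the two scores.*

*Then the minimax excess error for that annotation is at least $ct\sum_z|V_z|$.*

*Proof.* Let $\chi$ be a smooth cutoff supported in $[-1,2]^d$ and equal to 1 on $\mathcal X$. Put $\eta_j^\sigma=1/m+c_1\chi\cdot(f^\sigma_j-\frac1m\sum_kf^\sigma_k)$. For a small constant $c_1$ these functions belong to $\mathcal F_{\beta,\alpha}$, and their regrets are $c_1$ times those of $f^\sigma$. Draw $\sigma$ uniformly. With probability at least $1/2$ the sample misses $U_z$, and then $\sigma_z$ is independent of the data. The expected regret is therefore at least $c_1t/8$ throughout $V_z$. □

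We use the four examples in Table 1. In each, $1/r$ is a large integer, $t=r^\beta$, $\omega=t^\alpha$ and $f_1=0$. All unlisted scores equal $-1$.

Fix a smooth bump $\psi$ with values in $[0,1]$, supported inside the centered unit cube, equal to 1 near the origin, and having $1/2$ as a regular value. For grid cells $Q_z$ of side $r$ and center $z$, put

$$\Psi_\sigma(x)=2\sum_z\sigma_z\psi\Big(\frac{x-z}r\Big)-1,\qquad Q_z'=\Big\{x:\psi\Big(\frac{x-z}{r}\Big)=1\Big\}.$$

Then $\|t\Psi_\sigma\|_\beta\le C$, and $|\Psi_\sigma|\le u$ on at most a fraction $Cu$ of each cell. The layer uses the cells contained in $\mathcal X\cap\{x_d\le\omega\}$. The slab and the boundary use all cells of $[0,1]^{d-1}$, in the variable $x'=(x_1,\dots,x_{d-1})$. For $d=1$ this means one cell and $\Psi_\sigma=2\sigma-1$. The corner has a single bit.

Table 1: Examples for the lower bounds

| Example | Scores | $U_z$ | $V_z$ |
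|---|---|---|---|
| Layer | $f_2=t\Psi_\sigma(x)-(x_d-\omega)_+^\beta$ | $Q_z$ | $Q_z'$ |
| Slab | $f_2=t\Psi_\sigma(x')$, $f_3=x_d-\omega$ | $Q_z\times[0,2\omega]$ | $Q'_z\times[0,\omega]$ |
| Boundary | $f_2=t\Psi_\sigma(x')+x_d-\frac12$ | $Q_z\times[\frac12-t,\frac12+t]$ | $Q_z'\times[\frac{1-t}2,\frac{1+t}2]$ |
| Corner | $f_2=t(2\sigma-1)-\sum_jx_j$ | $[0,t]^d$ | $[0,\frac t{2d}]^d$ |

The smoothness and regret conditions of Lemma 4 can be read from the table. So can the agreement of top labels outside $U_z$, using $t\le\omega$ for the slab. It remains to check the margin condition for $u<1$ and to choose $r$.

### Label Distributions

**Theorem 5.** *We have $R_n^{\rm LDL}\le Cn^{-\beta(1+\alpha)/d}$, and for $\beta=1$ the 1-nearest neighbor rule achieves this bound. If $\alpha\beta\le1$, then also $R_n^{\rm LDL}\ge cn^{-\beta(1+\alpha)/d}$.*

*Proof.* The upper bound is in the appendices. For the lower bound use the layer, in which $\sigma_z$ affects the scores only on $Q_z$. Since $\omega\ge r$, the number of cells has order $\omega r^{-d}$.

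For $u\le t/2$, the set $\{|f_2|\le u\}$ has volume at most $C\omega u/t$. For $u>t/2$, it has volume at most $\omega+u^{1/\beta}$. Both are at most $Cu^\alpha$. Taking $r^d\asymp1/n$ in Lemma 4 gives the bound $ct\omega=cr^{\beta(1+\alpha)}$. □

In particular, the exponent $1/(d+1)$ that Wang and Geng (2019) obtain for AA-kNN cannot be raised above $1/d$ by any algorithm, even if only classification is required.

### Top Labels

**Theorem 6.** *If $m\ge3$, then $R_n^{\rm top}\ge cn^{-\gamma}$. The same holds for $m=2$ if $\alpha\beta\le1$, or $\beta\ge d-1$, or $\alpha=1$.*

*Proof.* In the boundary and corner examples $|\partial f_2/\partial x_d|=1$, so $|\{\Delta_f\le u\}|\le2u$. For the boundary take $r^{d-1}t\asymp1/n$, which gives $ct^2\asymp n^{-\gamma_2}$. For the corner take $t^d\asymp1/n$, which gives $ct^{d+1}\asymp n^{-\gamma_3}$.

If $\alpha\beta\le1$, Theorem 5 gives $cn^{-\gamma_1}$. Suppose $\alpha\beta>1$ and $m\ge3$, and use the slab. The points where $f_3$ is within $u$ of $f_1$ or $f_2$ have volume at most $4u$. At any other point with $\Delta_f\le u$ the two leading labels are 1 and 2, so $x_d\le\omega$ and $|f_2|\le u$. Such points have volume at most $C\omega\min\{1,u/t\}\le Cu^\alpha$. Taking $r^{d-1}\omega\asymp1/n$ gives $ct\omega\asymp n^{-\gamma_1}$.

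Finally, when $\alpha\beta>1$, the inequality $\gamma_1<\gamma_2$ is equivalent to $(1-\alpha)(d-1-\beta)>0$. Hence the slab is not needed in the cases listed for $m=2$. □

The corner of the cube only serves to save labels. With $d+2$ labels the same example fits at any interior point $x_0$: put $u=x-x_0$ and use the scores $u_1,\dots,u_d$, $-\sum_ju_j$ and $t(2\sigma-1)$.

## A One-sided Sampling Inequality

A smooth function that vanishes on the sample is uniformly small. A minimum of smooth functions that is only *nonpositive* on the sample can still have sharp peaks between the sample points. The next theorem shows that there are few such peaks.

**Theorem 7.** *Let $s>1$ and let the sample be a $v$-net. Let $F=\min_{l\le q}F_l$, where $\|F_l\|_s\le1$, and suppose $F(X_i)\le0$ for all $i$. Let $0<t\le1$, $r=t^{1/s}$ and $0\le a\le1$. If a measurable set $A\subset\{x\in\mathcal X:F(x)>t\}$ satisfies $N(A,\rho)\le H\rho^{a-d}$ for $r\le\rho\le1$, then*

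$$|A|\le CH\log^C(3/t)\;r^a\Big(\frac v{r^d}\Big)^{\frac{s-a}{s-1}},\tag{2}$$

*where $C$ depends only on $d,s,q$.*

For $a=0$ the covering hypothesis always holds with $H=2^d$.

*Proof.* We assign $d$ widths to each peak. Their product is at most $Cv$, and each small width lowers the dimension of $A$ over a range of scales. Write $\Omega(u)=\{x\in\mathcal X:F(x)>u\}$.

*Local volume.* Cover $B(x,r)\cap\mathcal X$ by $C$ boxes in $\mathcal X$, on each of which every $F_l$ is within $t/4$ of a Taylor polynomial $P_l$. In such a box, the set $\{\min_lP_l>t/4\}$ contains the part of $\Omega(t/2)$ in the box and contains no sample point. Thus

$$|\Omega(t/2)\cap B(x,r)|\le Cv\quad\text{for all }x\in\mathcal X.\tag{3}$$

*Widths.* Put $\xi=t/(6d+6)$ and $t_j=t/2+3j\xi$ for $0\le j\le d$. For $x\in A$ define

$$M_j(x)=\max_{t\le w\le r}w^{-j}\,|\Omega(t_j)\cap B(x,w)|.$$

Since $F$ is Lipschitz and $t_j\le t-3\xi$, the set $\Omega(t_j)$ contains $B(x,ct)\cap\mathcal X$. Hence $ct^{d-j}\le M_j(x)\le2^d$. We can therefore split $A$ into $C\log^{d+1}(3/t)$ parts, on each of which $\mu_j\le M_j\le2\mu_j$ for some numbers $\mu_0,\dots,\mu_d$. Fix a nonempty part $A'$ and put $w_j=\mu_{j-1}/\mu_j$ for $1\le j\le d$.

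If $w^*$ attains $M_j(x)$, then $M_{j-1}(x)\ge w^*M_j(x)$. Also $\mu_d\ge c$, and $\mu_0\le Cv$ by (3). Therefore

$$t\le w^*\le2w_j,\qquad \prod_{j=1}^dw_j\le Cv.\tag{4}$$

Set $\lambda_j=(c_0t/w_j)^{1/(s-1)}$ for a small constant $c_0\le1/2$. By (4), $\lambda_j\le1$ and

$$\prod_{j=1}^d(\lambda_j/r)\ge c\,(r^d/v)^{1/(s-1)}.\tag{5}$$

The key estimate says that $A'$ is at most $(j-1)$-dimensional below the scale $\lambda_j$. For every cube $Q$ of side $\rho\in[r,\lambda_j]$,

$$N(A'\cap Q,\rho/K)\le CK^{j-1}\quad\text{whenever }1\le K\le(\lambda_j/\rho)^{(s-1)/d}.\tag{6}$$

It is proved in the appendices.

*Counting.* Sort the numbers $\max\{r,\lambda_j\}$ as $\Lambda_1\ge\dots\ge\Lambda_d$, and let $\Lambda_{d+1}=r$. Suppose $\Lambda_k>\Lambda_{k+1}$. Then $k$ indices have $\lambda_j\ge\Lambda_k$, and one of them has $j-1\le d-k$.

Start at $\rho=\Lambda_k$ and halve $\rho$ once, at a constant cost. Then apply (6) repeatedly with $K=(\Lambda_k/\rho)^{(s-1)/d}$, shortening the last step so as to stop at $\Lambda_{k+1}$. Each full step multiplies $\log(\Lambda_k/\rho)$ by $1+(s-1)/d$. So there are at most $C+C\log\log(3/t)$ steps, and

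$$N(A',\Lambda_{k+1})\le C\log^C(3/t)\,(\Lambda_k/\Lambda_{k+1})^{d-k}N(A',\Lambda_k).$$

Multiply these inequalities and use $N(A',\Lambda_1)\le H\Lambda_1^{a-d}$. With $\Pi=\prod_{k\le d}(\Lambda_k/r)\ge\Lambda_1/r$, we obtain

$$N(A',r)\le CH\log^C(3/t)\frac{\Lambda_1^a}{\Lambda_1\cdots\Lambda_d}\le CH\log^C(3/t)\,r^{a-d}\,\Pi^{a-1}.$$

By (3), $|A'|\le Cv\,N(A',r)$. By (5) and $a\le1$, we have $\Pi^{a-1}\le C(v/r^d)^{(1-a)/(s-1)}$. Summing over the parts gives (2). □

For $s=d+1$ and $a=0$, inequality (2) reads $|\Omega(t)|\le C\log^C(3/t)\,v^{1+1/d}/t$. Integrate this over $t\ge n^{-1-1/d}$, and use $|\Omega(t)|\le1$ for smaller $t$. On the event of Lemma 1 this gives

$$\int_{\mathcal X}F_+\le Cn^{-1-1/d}\log^Cn.\tag{7}$$

## Relation between LDL and Top-Label Learning

### Dominating Scores

A score that merely fits the top labels may have tiny gaps where $\eta$ has large ones. We instead choose a score whose gaps on the sample dominate those of every candidate at once.

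Given $s>1$ and $0<\tau<1$, define

$$\mathcal V=\{f:\|f\|_s\le1,\ f_{Y_i}(X_i)-f_j(X_i)\ge-\tau\text{ for all }i,j\},$$

$$G_{ij}=\sup_{f\in\mathcal V}\big(f_{Y_i}(X_i)-f_j(X_i)\big).$$

Note that $0\in\mathcal V$. Let $M$ be the least positive integer for which some $g$ satisfies

$$\|g\|_s\le M,\qquad g_{Y_i}(X_i)-g_j(X_i)>G_{ij}-M\tau\quad\text{for all }i,j.\tag{8}$$

The rule $h_{s,\tau}$ predicts a maximizer of $g(x)$. It uses only top labels. To make it measurable, take the first solution of (8) in a fixed countable subset of the Hölder ball that is dense for locally uniform convergence.

**Lemma 8.** *If $s$ is an integer, then $M\le C$. In general, $M\le C_\epsilon\tau^{-\epsilon}$ for every $\epsilon>0$.*

*Proof.* Take any $k$ sample points. For each such $X_i$ and each $j$, choose an element of $\mathcal V$ that comes within $\tau$ of $G_{ij}$. The sum $f$ of these elements satisfies $\|f\|_s\le km$ and

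$$f_{Y_i}(X_i)-f_j(X_i)\ge G_{ij}-km\tau\tag{9}$$

for all $j$ at the chosen points. These are closed convex conditions on $f(X_i)$, so Lemma 2 settles the integer case.

Otherwise let $p=\lceil s\rceil$, fix an integer $\kappa\ge1/\epsilon$, and put $\rho_\nu=\tau^{\nu/(\kappa s)}$. Write $f^{\rho_\kappa}=\sum_{\nu=1}^\kappa\phi_\nu$, where $\phi_1=f^{\rho_1}$ and $\phi_\nu=f^{\rho_\nu}-f^{\rho_{\nu-1}}$ for $\nu\ge2$. By (1),

$$\|\phi_\nu\|_\infty\le C\rho_{\nu-1}^s,\qquad\|\phi_\nu\|_p\le C\rho_\nu^{s-p},\tag{10}$$

and $\sum_\nu\phi_\nu$ satisfies (9) with $C\tau$ in place of $km\tau$.

Apply Lemma 2 to the $\mathbb R^{\kappa m}$-valued function $(\rho_\nu^{p-s}\phi_\nu)_\nu$. Impose the first bound of (10) at every point, and the relaxed form of (9) at the sample points. We obtain functions $g_\nu$ that satisfy (10), with constants depending on $\kappa$, and whose sum satisfies the relaxed (9) on the whole sample. The interpolation inequality for Hölder norms gives

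$$\|g_\nu\|_s\le C\|g_\nu\|_\infty^{1-s/p}\|g_\nu\|_p^{s/p}\le C_\epsilon(\rho_{\nu-1}/\rho_\nu)^s\le C_\epsilon\tau^{-\epsilon}.$$

Take $g=\sum_\nu g_\nu$. □

**Lemma 9.** *For every $f\in\mathcal V$ there are at most $m2^m$ functions $F$ satisfying the hypotheses of Theorem 7, with $q=m^2$, such that for all $x$*

$$\ell_f(x,h_{s,\tau}(x))\le5mM\big(\max_FF_+(x)+\tau\big).$$

*Proof.* For a nonempty set $T$ of labels and a label $b\notin T$, define $F^{T,b}$ by

$$5MF^{T,b}=\min\Big\{\min_{k\in T,\,j\notin T}(f_k-f_j),\ \min_{k\in T}(f_k-f_b-g_k+g_b)\Big\}-M\tau.$$

It is a minimum of at most $m^2$ functions of norm at most 1. If $Y_i\notin T$, the first inner minimum is at most $\tau$ at $X_i$. If $Y_i\in T$, the second is at most $M\tau$ by (8). In both cases $F^{T,b}(X_i)\le0$.

Now suppose $b=h_{s,\tau}(x)$ has regret $R>0$. In the sorted list of scores from $f_b(x)$ up to $\max_jf_j(x)$, some consecutive gap is at least $R/m$. Let $T$ consist of the labels above that gap. Since $g_b(x)\ge g_k(x)$ for all $k$, both inner minima are at least $R/m$. Thus $R\le5mMF^{T,b}(x)+mM\tau$. □

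### Error Probability without a Margin Condition

**Theorem 10.** *Let $\alpha=0$, $m\ge2$ and $b=\min\{\beta,d+1\}$. Then*

$$cn^{-b/d}\le R_n^{\rm top}\le Cn^{-b/d}\log^Cn.$$

*The upper bound is attained by $h_{d+1,\tau}$ with $\tau=n^{-1-1/d}$, which does not depend on $\beta$, $L$ or the density.*

*Proof.* For $\beta\le d+1$ the lower bound is Theorem 5. For larger $\beta$ it is the corner example.

For the upper bound let $\rho=n^{-1/d}$ and $W=C_1\rho^{b-d-1}$. By (1), for large $C_1$ we have $\|\eta^\rho\|_{d+1}\le W$ and $2\|\eta-\eta^\rho\|_\infty\le W\tau$. Hence $f=\eta^\rho/W$ belongs to $\mathcal V$, and $\ell_\eta\le W(\ell_f+\tau)$. On the event of Lemma 1, Lemmas 8 and 9 and inequality (7) give

$$\mathcal E(h_{d+1,\tau})\le CW\tau\log^Cn\le Cn^{-b/d}\log^Cn.$$

The complementary event contributes at most $n^{-2}\le n^{-b/d}$. □

Random instances matter here. On a regular grid, a flat decision boundary can move between two grid planes without changing any label. That forces excess error of order $n^{-2/d}$ for every $\beta$.

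### Error Probability under a Margin Condition

The margin condition enters through a covering bound, proved in the appendices.

**Lemma 11.** *Let $a=\min\{1,\alpha\beta\}$. For $\eta\in\mathcal F_{\beta,\alpha}$, $\epsilon>0$ and $0<\rho\le1$,*

$$N(\{x\in\mathcal X:\Delta_\eta(x)\le\rho^\beta\},\rho)\le C_\epsilon\rho^{a-d-\epsilon}.$$

**Theorem 12.** *For all $m\ge2$, $\beta\ge1$, $\alpha\in[0,1]$ and $\epsilon>0$, we have $R_n^{\rm top}\le C_\epsilon n^{-\gamma+\epsilon}$.*

*Proof.* For $\beta=1$, the nearest neighbor rule of Theorem 5 needs only top labels. For $\beta>1$, use $h=h_{\beta,\tau}$ with $\tau=n^{-2}$. Then $\eta/L\in\mathcal V$.

Write $U\lessapprox V$ if $U\le C_\epsilon n^\epsilon V$ for every $\epsilon>0$. By Lemma 8, $W=10mML\lessapprox1$. Since $\gamma\le2$, we may work on the event of Lemma 1 and ignore regrets of at most $W\tau$. For the $O(\log n)$ values $t=2^i\tau\le1$, put

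$$A_t=\{x\in\mathcal X:Wt<\ell_\eta(x,h(x))\le2Wt\},\qquad r=t^{1/\beta},\qquad\theta=\frac1{nr^d}.$$

By Lemma 9, $A_t$ is covered by the sets $\{F>t\}$. If it is nonempty, one of these sets contains a box in $\mathcal X$ of volume $ct^d$, and that box has no sample point. So only $t\lessapprox n^{-1/d}$ matters.

On $A_t$ we have $\Delta_\eta\le2Wt$, and hence $|A_t|\lessapprox t^\alpha$. Also $N(A_t,\rho)\lessapprox\rho^{a-d}$ for $r\le\rho\le1$. To see this, apply Lemma 11 at scale $(2W)^{1/\beta}\rho$ and subdivide the cubes, starting from the unit cube if that scale exceeds 1. Theorem 7, applied with this $a$ and with $0$ in its place, now gives

$$t|A_t|\lessapprox\min\Big\{r^{\beta(1+\alpha)},\ \ r^{\beta+a}\theta^{\frac{\beta-a}{\beta-1}},\ \ r^\beta\theta^{\frac\beta{\beta-1}}\Big\}.$$

Each expression is a power of $r$ times a power of $n$, and so is monotone in $r$. Consider the three scales

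$$r_1=n^{-\frac1{d+(\alpha\beta-1)_+}}\ \le\ r_2=n^{-\frac1{\beta+d-1}}\ \le\ r_3=n^{-\frac1{\beta d}}.$$

The first expression is at most $n^{-\gamma_1}$ for $r\le r_1$. The second equals $n^{-\gamma_1}$ at $r_1$ and $n^{-\gamma_2}$ at $r_2$. The third equals $n^{-\gamma_2}$ at $r_2$ and $n^{-\gamma_3}$ at $r_3$. Only $r\lessapprox r_3$ occurs, so $t|A_t|\lessapprox n^{-\gamma}$ in every case. Summing over $t$ completes the proof. □

**Corollary 13.** *Suppose $m\ge3$ or $\alpha=0$, and let $\beta^*=\min\{1/\alpha,\ 1+d\frac{1-\alpha}{1+\alpha}\}$, with $1/0=\infty$. Then $R_n^{\rm top}=n^{-\gamma+o(1)}$. The ratio $R_n^{\rm top}/R_n^{\rm LDL}$ is $n^{o(1)}$ if $\beta\le\beta^*$, and grows at least as a positive power of $n$ if $\beta>\beta^*$.*

*Proof.* We always have $\gamma_1\le\beta(1+\alpha)/d$, with equality exactly when $\alpha\beta\le1$. Next, $\gamma_2\ge\beta(1+\alpha)/d$ exactly when $(1+\alpha)(\beta+d-1)\le2d$. This last condition implies $\beta(1+\alpha)\le d+1$. Thus $\gamma=\beta(1+\alpha)/d$ if $\beta\le\beta^*$, and $\gamma$ is smaller otherwise. Apply Theorems 5, 6 and 12. □

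## Conclusion

For Hölder label distributions and densities bounded above and below on the cube, we have located the point at which label distributions become more useful for classification than their top labels. Without a margin condition it is $\beta=d+1$. Up to that smoothness, any worst-case rate proved for an LDL classifier is available from top labels, up to logarithms. With at least three labels, a margin condition lowers the threshold, which reaches $\beta=1$ at $\alpha=1$.

The results concern the dependence on $n$. We have not optimized the logarithmic factors or the dependence on $m$, and we do not analyze computation. For two labels with $\alpha<1$ and $1/\alpha<\beta<d-1$, Theorem 12 holds but we have no matching lower bound.

## Appendices

### Proof of Lemma 3

Shift the grid of mesh $w$ uniformly at random. For each closed cell that meets $E$, take a face of least dimension that meets $E$, and let $S$ be its affine hull. The set $E$ avoids the relative boundary of this face, so the face contains a whole component of $E\cap S$ in its relative interior.

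Each component is assigned to boundedly many cells in this way, and each $E\cap S$ has boundedly many components. The expected number of grid flats that fix the coordinates in $J$ and meet $E$ is $|\pi_JE|w^{-|J|}$. Sum over $J$. □

### Proof of Equation (6)

We first show that a tame set with locally small $j$-dimensional projections has few covering cubes.

**Lemma 14.** *For each tame family in $\mathbb R^{d+q}$ there are $\epsilon_0\in(0,1)$ and $C$ with the following property. Let $1\le j\le d$ and $0<w\le\delta\le\rho$. Let $\mathcal A\subset Q\times[-\delta,\delta]^q$ be a member, where $Q\subset\mathbb R^d$ is a cube of side $\rho$. Suppose*

$$|\pi_J(\mathcal A\cap R)|\le\epsilon_0w^j$$

*for every cube $R$ of side $w$ and every $J\subset\{1,\dots,d\}$ of size $j$. Then the projection $E$ of $\mathcal A$ onto $\mathbb R^d$ satisfies $N(E,\rho/K)\le CK^{j-1}$ whenever $1\le K^d\le\rho/\delta$.*

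*Proof.* Among these $J$, choose one maximizing $V=|\pi_J\mathcal A|$. Let $\Gamma\subset\mathcal A$ be the image of a definable section of $\pi_J:\mathcal A\to\pi_J\mathcal A$. It belongs to a tame family and has dimension at most $j$.

The projections of $\Gamma$ onto more than $j$ coordinates are null. A projection onto $j$ coordinates has volume at most $V$ if they are all among the first $d$, and at most $C\delta\rho^{j-1}$ otherwise. A projection onto $i<j$ coordinates has volume at most $C\rho^i$. As $w\le\delta$, Lemma 3 gives

$$N(\Gamma,w)\le C_1(V+\delta\rho^{j-1})w^{-j}.$$

The hypothesis gives $V\le\epsilon_0w^jN(\Gamma,w)$. If $\epsilon_0\le1/(2C_1)$, it follows that $V\le\delta\rho^{j-1}$.

Every projection of $E$ onto $i\ge j$ coordinates therefore has volume at most $\delta\rho^{i-1}$. In Lemma 3 at scale $\rho/K$, it contributes at most $K^i\delta/\rho\le1$. The remaining terms sum to at most $CK^{j-1}$. □

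We now prove (6). Let $w=Dw_j$, where the constant $D\ge2$ is chosen below and $c_0$ is chosen after $D$. Put $\delta=\rho(\rho/\lambda_j)^{s-1}$. Since $w=Dc_0r^s/\lambda_j^{s-1}$ and $r\le\rho\le\lambda_j$, a small $c_0$ ensures $2w\le r$ and $w\le\delta\le\rho$.

Write $F_l=P_l+e_l$, where $P_l$ is the Taylor polynomial of degree $\lceil s\rceil-1$ at the center of $Q$. On the concentric cube of side $3\rho$, we have $|e_l|\le C\rho^s$ and $|\nabla e_l|\le C\rho^{s-1}$. So for $x\in Q$, $y\in B(x,2w)$ and small $c_0$,

$$|e_l(y)-e_l(x)|\le CDc_0t\le\xi,\qquad \frac w\xi|e_l(x)|\le CDc_0\delta\le\delta.\tag{11}$$

Near each point we can thus treat the remainders as unknown constants. For $z\in\mathbb R^q$ let

$$\Omega_z(u)=\{y\in\mathcal X:\ P_l(y)+\xi z_l/w>u\text{ for all }l\}.$$

Let $\mathcal A$ consist of the pairs $(x,z)\in Q\times[-\delta,\delta]^q$ such that

(a) $|\Omega_z(t_j-\xi)\cap B(x,w^*)|\ge\mu_j(w^*)^j$ for some $0<w^*\le w$;

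(b) $|\Omega_z(t_j-2\xi)\cap B(x,2w)|\le2\mu_{j-1}(2w)^{j-1}$.

Regard the cube, the coefficients of the $P_l$ and all real numbers in this definition as parameters. Because volume is definable, $\mathcal A$ belongs to a tame family determined by $d,s,q$. In particular, the constant $\epsilon_0$ of Lemma 14 does not depend on $D$ or $c_0$.

For $x\in A'\cap Q$, take $z_l=we_l(x)/\xi$. By (11), inside $B(x,2w)$ we have

$$\Omega(t_j)\subset\Omega_z(t_j-\xi),\qquad\Omega_z(t_j-2\xi)\subset\Omega(t_{j-1}).$$

Then (a) follows from (4) and $M_j(x)\ge\mu_j$. Condition (b) follows from $M_{j-1}(x)\le2\mu_{j-1}$ and $t\le2w\le r$. Hence the projection of $\mathcal A$ contains $A'\cap Q$.

It remains to check the hypothesis of Lemma 14. Let a cube $R$ of side $w$ contain a point $(x_0,z_0)\in\mathcal A$. Every $(x,z)\in\mathcal A\cap R$, with its radius $w^*$ from (a), satisfies

$$\Omega_z(t_j-\xi)\cap B(x,w^*)\subset\Omega_{z_0}(t_j-2\xi)\cap B(x_0,2w).$$

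By Vitali's covering lemma, there are disjoint balls among these $B(x,w^*)$, with radii $w_i^*$, whose fivefold dilates cover all such $x$. Condition (a) for these balls and condition (b) for $(x_0,z_0)$ give $\mu_j\sum_i(w_i^*)^j\le2^j\mu_{j-1}w^{j-1}$. Therefore

$$|\pi_J(\mathcal A\cap R)|\le\sum_i(10w_i^*)^j\le20^jw_jw^{j-1}=\frac{20^j}Dw^j.$$

Take $D=20^d/\epsilon_0$. Lemma 14 now gives (6). □

### Proof of the Upper Bound in Theorem 5

Let $\hat\eta$ be a measurably chosen interpolant of the data with $\|\hat\eta\|_\beta\le L$. Fix $x\in\mathcal X$ and a cube $Q\subset\mathcal X$ of side $\rho$ containing it. Divide $Q$ into $K^d$ equal cubes.

For a large constant $K$, Markov's polynomial inequality shows that every polynomial $P$ of degree less than $\beta$ satisfies $\sup_Q|P|\le2\max_S|P|$, for any finite $S\subset Q$ meeting all the subcubes. Apply this to the Taylor polynomials of the components of $\hat\eta-\eta$. If each subcube contains a sample point, then $e(x):=2\max_j|\hat\eta_j(x)-\eta_j(x)|\le C\rho^\beta$.

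Some subcube is empty with probability at most $K^d\exp(-cn\rho^d)$. Since $e(x)$ is also bounded, for all $u>0$

$$\mathbb P\big(e(x)>un^{-\beta/d}\big)\le C\exp(-cu^{d/\beta}).$$

For $\beta=1$ the nearest neighbor estimate obeys the same bound, because one sample point in $Q$ suffices.

The plug-in classifier has regret at most $e(x)\mathbf 1\{\Delta_\eta(x)\le e(x)\}$. Splitting $e(x)$ dyadically and using the margin condition, its expected excess error is at most

$$C\sum_{k\ge0}(2^kn^{-\beta/d})^{1+\alpha}\exp(-c2^{kd/\beta})\le Cn^{-\beta(1+\alpha)/d}.\qquad\square$$

### Proof of Lemma 11

Let $K$ be a large integer and $\rho_i=K^{-i}$. Let $N_i$ count the cubes that meet $Z_i=\{\Delta_\eta\le\rho_i^\beta\}$ in the grid partition of $\mathcal X$ of mesh $\rho_i$.

In such a cube $Q$, let $P$ be a Taylor polynomial of $\eta$. The semialgebraic set $E_Q=\{x\in Q:\Delta_P\le C\rho_i^\beta\}$ contains $Z_i\cap Q$ and lies in $\{\Delta_\eta\le C'\rho_i^\beta\}$. By Lemma 3, it meets at most $C|E_Q|\rho_{i+1}^{-d}+CK^{d-1}$ cubes of the next partition. The margin condition gives $\sum_Q|E_Q|\le C\rho_i^a$. Since $Z_{i+1}\subset Z_i$,

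$$N_{i+1}\le CK^d\rho_i^{a-d}+CK^{d-1}N_i,$$

with $C\ge1$ independent of $K$. Choose $K$ with $K^\epsilon\ge2C$. As $a\le1$, induction gives $N_i\le2CK\rho_i^{a-d-\epsilon}$. For $\rho_{i+1}<\rho\le\rho_i$, subdivide each of these $N_i$ cubes into $K^d$ parts. □
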